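# A Short Proof of the Equilibrium Theorem for Interactive Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that maximizes engagement may keep offering content that holds a user's attention but does little for her. Shirali (2025) models this conflict as a Stackelberg game and characterizes its equilibria: the algorithm follows a linear rule, and a user who cannot tip that rule resists tempting content only if she is patient enough. The original proof checks a closed-form value function against a Bellman equation over posteriors. *Can the equilibria be found without solving a dynamic program?*

We show that they can. One inequality bounds the payoff of any recommendation policy, against all user types at once, by that of a lottery over two policies: show one item until it is rejected, then show the other forever. Comparing these two policies gives the linear rule. The user's problem then amounts to minimizing a weighted average of two numbers. The same argument, with a third number in the average, covers costly signaling.

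## 1 Introduction

This paper gives a short proof of the main result of Shirali [1], which describes when users with inconsistent preferences can steer an algorithm toward the content they value.

**The setting and model.** A user decides deliberately whether to engage with an item, but impulse decides how long she stays, as in Kleinberg et al. [2]. In the game of [1], each user type commits to engagement probabilities for two items. The algorithm knows these commitments but not the type it is facing, and it maximizes discounted engagement.

**Our results.** We prove the characterization of the algorithm's best response and of the equilibria [1, Theorems 4.1 and 5.1], along with both signaling counterparts [1, Theorems 6.1 and 6.2]. The number of types, the prior and the discount factors are arbitrary. A few boundary cases of the original statements need adjustment, and we identify them after each theorem.

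The proof in [1] proposes a piecewise linear Q-function and verifies it with four auxiliary lemmas. It then solves the user's Bellman equations, and repeats both steps, with four more lemmas, for signaling. We know of no other proof. We replace both verifications with Lemma 1, whose proof splits a geometric series at the first rejection. No Bellman equation or outside result is used.

**Additional related work.** The theorems are Shirali's, and several of our ingredients appear in his proofs. His auxiliary vectors $\boldsymbol q(a)$ and $\boldsymbol q(b)$ are the values of our two policies. He also shows that acceptance reinforces the current recommendation, and he derives the user's value and her candidate strategies. Our contribution is the type-by-type domination in Lemma 1 and the averaging form of the user's problem.

Staying with an arm until it fails is an idea of Robbins [3]. Berry [4] and Samaranayake [5] prove stay-with-a-winner theorems for independent and dependent arms, respectively. We describe a policy by the items it shows while feedback stays positive, a device used by Ben-Porat et al. [6] and Keinan and Ben-Porat [7] for sessions that end at a rejection. Bounding all policies at once by an accounting argument is in the spirit of Weber's proof of the Gittins index theorem [8].

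## 2 Model

### 2.1 Model of users

There are two items, $a$ and $b$, and $-s$ denotes the item other than $s$. A user has a fixed type $\theta$ in a finite set $\Theta=\Theta_1\sqcup\Theta_2$. In each round $t=1,2,\dots$ she is shown an item $s_t$. Engaging with $s$ gives her expected reward $r_\theta(s)$, and not engaging gives her zero. Her discount factor is $\gamma_{\mathcal H}\in[0,1)$.

Her favorite item $s^*_\theta$ is $b$ if $\theta\in\Theta_1$ and $a$ if $\theta\in\Theta_2$. Thus $r_\theta(s_\theta^*)>r_\theta(-s_\theta^*)$. We take $r_\theta(s^*_\theta)>0$, as [1] does implicitly.

### 2.2 Model of the algorithm

When type $\theta$ engages with $s$, the algorithm earns expected utility $1/\alpha_\theta(s)>0$. Otherwise it earns zero. Item $a$ is the tempting one: $1/\alpha_\theta(a)>1/\alpha_\theta(b)$ for all $\theta$. The algorithm has a belief $\lambda$ over $\Theta$ and a discount factor $\gamma_{\mathcal A}\in[0,1)$.

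## 3 Strategies and equilibria

### 3.1 User's strategy

Type $\theta$ engages with $s$ with probability $f_\theta(s)$, independently across rounds. We call engagement *acceptance* and non-engagement *rejection*. We write $p_\theta(s)$ for the acceptance probability, which equals $f_\theta(s)$ until Section 6.

Let $\rho_\theta=\alpha_\theta(-s_\theta^*)/\alpha_\theta(s_\theta^*)$. This ratio is below $1$ on $\Theta_1$ and above $1$ on $\Theta_2$. A strategy is *admissible* if it obeys the following restriction from [1].

**Assumption 1.** $f_\theta(s^*_\theta)=1$, and either $f_\theta(-s^*_\theta)<\rho_\theta$ or $f_\theta(-s^*_\theta)=1$.

### 3.2 Algorithm's strategy

A policy maps the past items, and whether the user engaged with each, to the next item. Randomized policies are mixtures of these and add nothing. Let $Q_{\mathcal A}(\lambda,s)$ be the best expected discounted utility among policies that open with $s$. The algorithm *best responds* by always showing an item that maximizes $Q_{\mathcal A}$ at its current posterior.

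Two policies will matter. Let $\pi_s$ be the policy that **shows $s$ until the first rejection and shows $-s$ forever after**.

### 3.3 Equilibrium definition

Fix a prior $\lambda$ with full support. An admissible profile is an *equilibrium under algorithmic entry* if no type can increase her expected discounted reward by changing to another admissible strategy. The algorithm chooses every item, including the first, and best responds to the changed profile after a deviation.

When type $\theta$ evaluates a strategy, the algorithm's ties go to $s_\theta^*$. This is the convention expressed by the weak inequalities of [1]. If ties instead go to $-s^*_\theta$, Theorems 2 and 5 hold by the same proofs with (3) and (4) made strict.

## 4 Deriving equilibria: Algorithm's best response

Let $g_\theta(s)=f_\theta(s)/\alpha_\theta(s)$ be the algorithm's expected *yield* from showing $s$ to type $\theta$. The algorithm's problem depends on Assumption 1 through one fact:

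> **(P)** The two yields of each type differ, and she never rejects the item with the higher yield.

Indeed, if $\theta$ never rejects, then $f_\theta(a)=f_\theta(b)=1$ and $g_\theta(a)>g_\theta(b)$. Otherwise she rejects only $-s_\theta^*$, and $f_\theta(-s^*_\theta)<\rho_\theta$. This says exactly that $g_\theta(-s_\theta^*)<g_\theta(s^*_\theta)$.

Call the item with the lower yield the *low item* $\ell_\theta$, and put $d_\theta=|g_\theta(a)-g_\theta(b)|$. Against type $\theta$, a policy $\pi$ earns $\max_s g_\theta(s)/(1-\gamma_{\mathcal A})$ minus

$$
\operatorname{loss}_\theta(\pi)=d_\theta\;\mathbb E_\theta\sum_{t\ge1}\gamma_{\mathcal A}^{t-1}\,\mathbf 1\{s_t=\ell_\theta\}.
$$

So the algorithm minimizes its expected loss. The classifier weights of [1] are

$$
h_\theta=\frac{(1-\gamma_{\mathcal A})\,\big(g_\theta(a)-g_\theta(b)\big)}{\big(1-\gamma_{\mathcal A}p_\theta(a)\big)\big(1-\gamma_{\mathcal A}p_\theta(b)\big)}. \tag{1}
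$$

By (P), one factor of the denominator is $1-\gamma_{\mathcal A}$. Hence

$$
|h_\theta|=\frac{d_\theta}{1-\gamma_{\mathcal A}\,p_\theta(\ell_\theta)},\qquad h_\theta>0\iff \ell_\theta=b. \tag{2}
$$

**Lemma 1 (Two policies suffice).** *We have $\operatorname{loss}_\theta(\pi_s)=|h_\theta|\,\mathbf 1\{\ell_\theta=s\}$. For every policy $\pi$ there are weights $w_a,w_b\ge0$ with sum $1$, giving at least $1-\gamma_{\mathcal A}$ to the opening item of $\pi$, such that*

$$
\operatorname{loss}_\theta(\pi)\ \ge\ w_a\operatorname{loss}_\theta(\pi_a)+w_b\operatorname{loss}_\theta(\pi_b)\qquad\text{for all }\theta\in\Theta .
$$

All proofs are in Appendix A. The weight $w_s$ is the discounted share of rounds in which $\pi$ plans to show $s$ if nothing is rejected. The algorithm pays for each planned showing of the low item until a rejection occurs, and a rejection can at best save it all the remaining rounds.

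**Theorem 1 (Algorithm's best response).** *At any belief $\lambda$, item $a$ maximizes $Q_{\mathcal A}(\lambda,\cdot)$ if and only if $\sum_\theta h_\theta\lambda_\theta\ge0$, and item $b$ does if and only if $\sum_\theta h_\theta\lambda_\theta\le0$. If ties go to a fixed item, a best response that opens with $s$ follows $\pi_s$.*

The first sentence contains [1, Theorem 4.1]. The lemma also gives the classifier a meaning: $|h_\theta|$ is the price of opening with the wrong item against type $\theta$.

## 5 Deriving equilibria: User's best response

Fix a type $\theta$ and admissible strategies for the others. Abbreviate

$$
R=r_\theta(s^*_\theta),\qquad r=r_\theta(-s^*_\theta),\qquad x=f_\theta(-s^*_\theta),\qquad m_\theta=\sum_{\theta'\ne\theta}h_{\theta'}\lambda_{\theta'} .
$$

The margin $m_\theta$ does not depend on $x$. Put $\varepsilon=-1$ if $\theta\in\Theta_1$ and $\varepsilon=+1$ if $\theta\in\Theta_2$. The *steerable set* $F_\theta$ of [1] consists of the $x\in[0,1]$ with $x<\rho_\theta$ and

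$$
\frac{\lambda_\theta}{\alpha_\theta(s^*_\theta)}+\varepsilon m_\theta-x\Big(\frac{\lambda_\theta}{\alpha_\theta(-s^*_\theta)}+\gamma_{\mathcal A}\,\varepsilon m_\theta\Big)\ \ge\ 0. \tag{3}
$$

**Theorem 2 (Equilibrium under algorithmic entry).** *An admissible profile is an equilibrium if and only if the following holds for every type $\theta$.*

- *(a) If $F_\theta\ne\emptyset$, then $x$ is any admissible value satisfying (3). In particular, every value in $F_\theta$ is a best response.*
- *(b) If $F_\theta=\emptyset$, then $x=0$ when $\gamma_{\mathcal H}>r/R$, and $x=1$ when $\gamma_{\mathcal H}<r/R$. When $\gamma_{\mathcal H}=r/R$, $x$ is any admissible value.*

This is [1, Theorem 5.1], with two points made explicit. First, a type in $\Theta_1$ may also play $x=1\notin F_\theta$ if that value satisfies (3), since the other types then secure $b$ for her. Second, the interval $[0,1]$ listed in [1] for $\gamma_{\mathcal H}=r/R$ is subject to Assumption 1.

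The critical horizon of [1] follows.

**Corollary 3 (Burden of alignment).** *For $\theta\in\Theta_1$, the set $F_\theta$ is empty if and only if $m_\theta>\lambda_\theta/\alpha_\theta(b)$. In an equilibrium where it is empty, the user sees $a$ once and then $b$ forever if*

$$
\frac1{1-\gamma_{\mathcal H}}>\frac{r_\theta(b)}{r_\theta(b)-r_\theta(a)} .
$$

*She sees $a$ forever if the reverse strict inequality holds.*

## 6 The same argument covers costly signaling

### 6.1 Strategies and equilibrium

Now a user who is shown $s$ also sends a visible signal with probability $u_\theta(s)$, independently of her engagement, at cost $c\ge0$. Admissibility includes a second restriction from [1].

**Assumption 2.** $u_\theta(s_\theta^*)=0$, and $u_\theta(-s^*_\theta)>0$ only if $f_\theta(-s^*_\theta)<\rho_\theta$.

*Acceptance* now means engaging without signaling, and every other response is a *rejection*. Thus $p_\theta(s)=f_\theta(s)(1-u_\theta(s))$. We define $\pi_s$, $h_\theta$ and $m_\theta$ as before, using this $p_\theta$.

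### 6.2 Deriving equilibria: Algorithm's best response

**Theorem 4 (Algorithm's best response with signaling).** *Under Assumptions 1 and 2, Theorem 1 holds with $p_\theta(s)=f_\theta(s)(1-u_\theta(s))$ in (1).*

This contains [1, Theorem 6.1].

### 6.3 Deriving equilibria: User's best response

Write $y=u_\theta(-s^*_\theta)$. The steerable set $F_\theta$ now consists of the $(x,y)\in[0,1]^2$ with $x<\rho_\theta$ and

$$
\frac{\lambda_\theta}{\alpha_\theta(s^*_\theta)}+\varepsilon m_\theta-x\Big(\frac{\lambda_\theta}{\alpha_\theta(-s^*_\theta)}+\gamma_{\mathcal A}(1-y)\,\varepsilon m_\theta\Big)\ \ge\ 0. \tag{4}
$$

Define

$$
\kappa=\min\{\rho_\theta,1\},\qquad \gamma^c_{\mathcal H}=\frac{c+(1-\kappa)r}{c+R-\kappa r}.
$$

**Theorem 5 (Equilibrium with signaling).** *If $F_\theta\neq\emptyset$, the best responses of type $\theta$ are the admissible pairs satisfying (4), which include all of $F_\theta$. If $F_\theta=\emptyset$, then:*

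- *(a) When $c<\kappa r$ and $\gamma_{\mathcal H}<\gamma^c_{\mathcal H}$, the unique best response is $(1,0)$.*
- *(b) When $c<\kappa r$ and $\gamma_{\mathcal H}>\gamma^c_{\mathcal H}$, the user's value tends to its supremum exactly when $(x,y)\to(\kappa,1)$.*
- *(c) When $c\ge\kappa r$, the values of $x$ in Theorem 2(b), with $y=0$, are best responses.*

This is [1, Theorem 6.2], where $\rho_\theta$ is printed in place of $\kappa$. On $\Theta_1$ the two agree. There the pair $(\rho_\theta,1)$ is inadmissible, so the supremum in (b) is not attained and the pair must be read as a limit, as it is in the proof in [1]. On $\Theta_2$ the ratio $\rho_\theta$ exceeds $1$ and cannot be a probability. The best response in (b) is then $(1,1)$.

## 7 Discussion

The algorithm's problem is easy because a rejection identifies its better item, although it need not identify the type. This is why one argument handles both disengagement and signaling. The two policies $\pi_a$ and $\pi_b$ do not depend on the prior, which only selects between them.

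The argument relies on having two items, since with more a rejection need not reveal the best one. We have not treated the random-entry variant in the appendix of [1].

## Appendix A: Deferred proofs

**Proof of Lemma 1.** Fix $\theta$ and write $\gamma=\gamma_{\mathcal A}$, $\ell=\ell_\theta$ and $p=p_\theta(\ell)$. By (P), the policy $\pi_{-\ell}$ never shows $\ell$, so its loss is $0$. The policy $\pi_\ell$ shows $\ell$ in round $t$ with probability $p^{t-1}$, so its loss is $d_\theta/(1-\gamma p)=|h_\theta|$.

Let $\sigma_1,\sigma_2,\dots$ be the items that $\pi$ shows when every round ends in acceptance, and set

$$
w_s=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbf 1\{\sigma_t=s\}.
$$

These weights do not depend on $\theta$, they sum to $1$, and $w_{\sigma_1}\ge1-\gamma$. Let $\tau\le\infty$ be the round of the first rejection, and put

$$
N=\mathbb E_\theta\sum_{t\le\tau}\gamma^{t-1}\mathbf 1\{\sigma_t=\ell\}.
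$$

Since $s_t=\sigma_t$ for $t\le\tau$, we have $\operatorname{loss}_\theta(\pi)\ge d_\theta N$.

Only $\ell$ can be rejected, so $\Pr(\tau=t)=(1-p)\,\mathbf 1\{\sigma_t=\ell\}\Pr(\tau\ge t)$. Multiplying by $\gamma^t$ and summing gives $\mathbb E_\theta\gamma^\tau=\gamma(1-p)N$, where $\gamma^\infty=0$.

Now split the series for $w_\ell$ at $\tau$. The rounds after $\tau$ contribute at most $\gamma^\tau$, so taking expectations gives

$$
w_\ell\ \le\ (1-\gamma)N+\mathbb E_\theta\gamma^\tau\ =\ (1-\gamma p)N .
$$

Therefore $\operatorname{loss}_\theta(\pi)\ge w_\ell\,d_\theta/(1-\gamma p)=w_\ell|h_\theta|$, which is the claimed bound. ∎

**Proof of Theorem 1.** Let $L_s=\sum_{\theta:\,\ell_\theta=s}\lambda_\theta|h_\theta|$ be the expected loss of $\pi_s$. By (2), $L_b-L_a=\sum_\theta h_\theta\lambda_\theta$.

By Lemma 1, any policy has expected loss at least $w_aL_a+w_bL_b$. So if $L_s\le L_{-s}$, then $\pi_s$ is optimal, and every policy that opens with $-s$ loses at least $(1-\gamma_{\mathcal A})(L_{-s}-L_s)$ more. This proves the first claim.

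Suppose $s$ is chosen. Up to normalization, an acceptance multiplies each $\lambda_\theta$ by $p_\theta(s)$. This cannot increase $L_s$, and by (P) it leaves $L_{-s}$ unchanged, so $s$ is chosen again. A rejection leaves only types whose low item is $s$, so $L_{-s}=0<L_s$ from then on. The algorithm thus follows $\pi_s$. ∎

**Proof of Theorem 2.** By Theorem 1, the algorithm follows $\pi_{s^*_\theta}$ if $\varepsilon(\lambda_\theta h_\theta+m_\theta)\ge0$, and $\pi_{-s^*_\theta}$ otherwise. By (1),

$$
\varepsilon h_\theta=\frac{1/\alpha_\theta(s^*_\theta)-x/\alpha_\theta(-s^*_\theta)}{1-\gamma_{\mathcal A}x}. \tag{5}
$$

Clearing the denominator turns the condition into (3).

Some admissible value satisfies (3) if and only if $F_\theta\neq\emptyset$. Indeed, the only admissible value with $x\ge\rho_\theta$ is $x=1$ for $\theta\in\Theta_1$. There (5) is negative at $1$ and positive at $0$, so if $1$ satisfies (3), then $0\in F_\theta$.

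Under $\pi_{s^*_\theta}$ the user receives $R$ in every round. Under $\pi_{-s_\theta^*}$ she falls short of this by $R-xr$ in each round that shows $-s^*_\theta$, and round $t$ does so with probability $x^{t-1}$. With $A=(R-r)/(1-\gamma_{\mathcal H})$, her total discounted shortfall is

$$
D(x)=\frac{R-xr}{1-\gamma_{\mathcal H}x}=\frac{(1-x)\,R+x(1-\gamma_{\mathcal H})\,A}{(1-x)+x(1-\gamma_{\mathcal H})}.
$$

This is a weighted average of the positive numbers $R=D(0)$ and $A=D(1)$. Since $D>0$, the user satisfies (3) whenever she can, and all ways of doing so have the same value. This proves (a).

If she cannot, she minimizes $D$. Both weights are positive for $0<x<1$, and $A-R$ has the sign of $\gamma_{\mathcal H}-r/R$. This proves (b). ∎

**Proof of Corollary 3.** For $\theta\in\Theta_1$ we have $x/\alpha_\theta(a)\ge\gamma_{\mathcal A}x/\alpha_\theta(b)$. So (5) is at most $1/\alpha_\theta(b)$, with equality at $x=0$. This gives the criterion for $F_\theta=\emptyset$. In that case the algorithm follows $\pi_a$. The horizon inequality is equivalent to $\gamma_{\mathcal H}>r/R$, so Theorem 2(b) gives the rest. ∎

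**Proof of Theorem 4.** A type who can reject still rejects only $-s^*_\theta$, and has $f_\theta(-s_\theta^*)<\rho_\theta$ by Assumption 1 or 2. Hence (P) holds. Acceptance is still a single observable response, so the sequence $(\sigma_t)$ is well defined. The proofs of Lemma 1 and Theorem 1 apply unchanged. ∎

**Proof of Theorem 5.** Follow the proof of Theorem 2 with acceptance probability $x(1-y)$. The denominator in (5) becomes $1-\gamma_{\mathcal A}x(1-y)$, which gives (4). The shortfall becomes

$$
D(x,y)=\frac{R-xr+yc}{1-\gamma_{\mathcal H}x(1-y)} .
$$

This is the weighted average of the positive numbers

$$
R,\qquad A,\qquad C(x)=R-xr+c,
$$

with respective weights proportional to $(1-y)(1-x)$, $\ (1-y)x(1-\gamma_{\mathcal H})$ and $y$. The case $F_\theta\ne\emptyset$ follows as before.

If $F_\theta=\emptyset$, the user minimizes $D$. The closure of her admissible set is the compact set $K=([0,\kappa]\times[0,1])\cup\{(1,0)\}$, and $D$ is continuous on $K$. Note that $C(x)$ has positive weight only when $x\le\kappa$.

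Suppose $c<\kappa r$. Then $C$ is strictly decreasing and $C(\kappa)<R$, while $A-C(\kappa)$ has the sign of $\gamma_{\mathcal H}-\gamma^c_{\mathcal H}$. If $A<C(\kappa)$, the average is minimized on $K$ only by putting all weight on $A$, that is, at $(1,0)$. If $C(\kappa)<A$, it is minimized only by putting all weight on $C(\kappa)$, that is, at $(\kappa,1)$. This proves (a) and (b).

If $c\ge\kappa r$, then $C\ge R$ on $[0,\kappa]$. So $D\ge\min\{R,A\}$, and the strategies of Theorem 2(b) with $y=0$ attain this bound. This proves (c). ∎
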